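# Minimax Regret of Online Linear Optimization with Quantized Side Information via Harmonic Tree Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryu, Bhatt, and Kim (2022) studied online linear optimization against competitors that read quantized past gradients through a suffix tree. For competitors of norm at most one and a tree with $S$ leaves, their regret bound is $\tilde O(\sqrt{ST})$. We ask how far it can be improved, tree by tree.

Suppose the quantizer is scale invariant and has positive margin, as the sign of a scalar does. Then a leaf at depth $j$ counts as only $1/(j+1)$ of a state. Let $H$ be the sum of these weights, which can be of order $\ln S$. For large $T$, the minimax regret lies between $\sqrt{TH}$ and $\sqrt{TH\ln 2H}$, up to constants depending on the quantizer, and both ends occur. A truncated form of $H$ determines the minimax regret of every tree at every horizon within a factor $O(\ln T)$. One parameter-free algorithm attains the upper bounds for all trees of a given maximum depth, up to the usual additive term for an unknown norm.

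In a scalar example, the minimax regret is $\Theta(\sqrt{T\ln T})$ while the algorithm of Ryu et al. suffers $\Omega(T^{2/3})$. In $\mathbb R^d$, positive margin is possible with $d+1$ symbols. With at most $d$ symbols the improvement fails, by the Borsuk–Ulam theorem.

## 1 INTRODUCTION

We study online linear optimization (OLO) over a real Hilbert space $V$ with unit ball $\mathbb B$. At time $t$ the learner chooses $w_t\in V$, observes $g_t\in\mathbb B$, and gains $\langle g_t,w_t\rangle$. To exploit temporal structure, Ryu et al. (2022) let the competitor depend on the past symbols $\omega_i=Q(g_i)$ of a quantizer $Q$. A suffix tree $\mathbf T$ maps these symbols to a leaf $s_t$, and the competitor plays $u_{s_t}$. The regret is
$$
\mathsf{Reg}_T(u)=\sum_{t=1}^T\langle g_t,u_{s_t}-w_t\rangle .
$$
Their CTW OLO algorithm has regret $\tilde O(\sqrt{|\mathbf T|T})$ when all $\|u_s\|\le1$. As in universal compression, every leaf is charged as one parameter.

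This charge overlooks that the same gradients determine both the rewards and the states. Take $V=\mathbb R$, let $Q$ be the sign, and consider competitors whose action is an arbitrary function of the time since the last positive gradient. Their tree is a comb of depth $T$, so the bound above is vacuous. Yet to reach a state at depth $j$, the adversary must produce about $j$ nonpositive gradients in a row. These must be small, or the learner will profit by betting that the run continues. An unpredictable gradient at depth $j$ therefore costs the adversary about $j$ rounds.

We show that this effect is present in every tree. It replaces the number of leaves by the *harmonic size*
$$
H(\mathbf T)=\sum_{s\in\mathbf T}\frac1{|s|+1}.
$$
Our results concern scale-invariant quantizers. Such a quantizer has *positive margin* if the unit vectors in each cell are uniformly correlated with some direction.

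- With positive margin, one algorithm has regret $O(\sqrt{TH\ln 2H})$ against norm-one competitors on all trees of a given maximum depth, plus a parameter-free term (Theorem 3.3).
- A lower bound matches the refined form of this guarantee within $O(\ln T)$, for every tree and horizon (Theorem 3.4). Over all trees of bounded harmonic size, the rate is tight up to constants (Theorem 3.6).
- With zero margin, the number of leaves is the right measure even on combs. Every quantizer with at most $\dim V$ symbols has zero margin (Theorem 3.7).
- CTW OLO is polynomially suboptimal for every choice of its parameters (Theorem 3.8).

For the comb of depth $T$, these results give the following rates.

| Setting | Worst-case regret |
|---|---|
| Minimax, sign quantizer on $\mathbb R$ | $\Theta(\sqrt{T\ln T})$ |
| CTW OLO, sign quantizer on $\mathbb R$ | $\Omega(T^{2/3})$ |
| Minimax, halfspace quantizer, $\dim V\ge2$ | $\Theta(T)$ |

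The upper bound rests on two intermediate results. Section 3.1 modifies context tree weighting so that deep leaves are cheap but the gradients they receive are expensive. Section 3.2 constructs a symbol predictor whose mistakes, weighted by depth, are few on every sequence. Betting on its predictions pays for the expensive gradients. Related work appears in Appendix A and the proofs in Appendix B.

**Notation.** We write $\omega_i^j=\omega_i\cdots\omega_j$, and $\lambda$ for the empty word. The letter $C$ denotes an absolute constant that may change between occurrences. The relation $\asymp$ hides constants depending only on the alphabet size and the margin. Intervals of rounds contain only integers.

## 2 PRELIMINARIES

### 2.1 Quantizers and Trees

A *quantizer* is a map $Q:\mathbb B\to\mathcal A$ with $2\le m=|\mathcal A|<\infty$ and $Q(cg)=Q(g)$ for $0<c\le1$. We assume that each cell $\mathcal C_a=\{g:\|g\|=1,\ Q(g)=a\}$ is nonempty. The *margin* is
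$$
\alpha=\min_{a\in\mathcal A}\operatorname{dist}(0,\operatorname{conv}\mathcal C_a). \tag{2.1}
$$
If $\alpha>0$, let $f_a$ be the normalized minimum-norm point of the closed convex hull of $\mathcal C_a$. Then
$$
\langle g,f_{Q(g)}\rangle\ge\alpha\|g\|\qquad\text{for all }g\in\mathbb B. \tag{2.2}
$$
The sign on $\mathbb R$ has $\alpha=1$. The vector of all coordinate signs on $\mathbb R^d$ has $\alpha\ge1/\sqrt d$.

The symbols $\omega_t$ for $t\le0$ form a fixed, known padding. A word is *active* in round $t$ if it is a suffix of $\cdots\omega_{t-2}\omega_{t-1}$. A *tree* $\mathbf T$ is a finite set of words, its leaves, such that every left-infinite word has exactly one suffix in $\mathbf T$. The active leaf is $s_t$.

The *nodes* of a tree are the suffixes of its leaves, and the children of $v$ are the words $av$ with $a\in\mathcal A$. The *level* of $v$ is $k(v)=|v|+1$. The *comb* $\mathbf C_{a,D}$ has leaves $a^D$ and $a'a^j$ for $a'\ne a$ and $0\le j<D$.

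For a family $\mathcal F$ of trees, the minimax regret is
$$
R_T(\mathcal F)=\inf_{\text{learner}}\ \sup_{g_1,\dots,g_T}\ \sup_{\mathbf T\in\mathcal F}\ \sup_{u\in\mathbb B^{\mathbf T}}\mathsf{Reg}_T(u).
$$
Learners are deterministic and their actions are unconstrained. For a single tree we write $R_T(\mathbf T)$.

Let $\mathbf T_\ell$ be the tree formed by the nodes of $\mathbf T$ of level at most $\ell$. Put $H=H(\mathbf T)$ and $H_\ell=H(\mathbf T_\ell)$.

**Lemma 2.1.** *Every tree satisfies:*

*(a) $1=H_1\le H_2\le\dots\le H$;*

*(b) $\sum_v1/k(v)\le4H$, where the sum is over all nodes;*

*(c) $H\ln 2H\le C_m|\mathbf T|$, where $C_m$ depends only on $m$.*

### 2.2 Coin Betting and CTW OLO

Given coins $c_t\in[-1,1]$ and initial wealth $\epsilon>0$, the scalar Krichevsky–Trofimov (KT) bettor produces actions $\zeta_t$ such that, for all $T$ and $z\in\mathbb R$,
$$
\sum_{t=1}^Tc_t(z-\zeta_t)\le\epsilon+|z|\sqrt{T\ln(1+24T^2z^2/\epsilon^2)} \tag{2.3}
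$$
(Orabona and Pál, 2016, Corollary 5).

We also recall CTW OLO for $V=\mathbb R$, alphabet $\{1,\bar1\}$, and maximum depth $D$. Let $N_v$ and $G_v$ be the number and the sum of the past gradients received while $v$ was active. With $B$ the Beta function, set
$$
\psi_v=\frac{2^{N_v}}\pi B\Big(\frac{N_v+G_v+1}2,\frac{N_v-G_v+1}2\Big),\qquad
P_v=\begin{cases}\frac12\psi_v+\frac12P_{1v}P_{\bar1v},&|v|<D,\\ \psi_v,&|v|=D.\end{cases}
$$
Walk down the active path from $\lambda$, stopping at $v$ with probability $\psi_v/(2P_v)$, and with certainty at depth $D$. Let $\beta_t$ be the expected value of $G_v/(N_v+1)$ at the stopping node. The algorithm plays $w_t=\beta_t\mathsf W_{t-1}$, where $\mathsf W_t=\mathsf W_0+\sum_{i\le t}g_iw_i$.

## 3 MAIN RESULTS

### 3.1 Depth-Weighted Regret via a Tempered Potential

Fix a maximum depth $D$ and an integer $n\ge1$, and let $L=\min\{n,D+1\}$. Each word $v$ of level at most $L$ has a rate $\eta_v=k(v)/(2n)$, an iterate $z_v\in\mathbb B$, and a score $\phi_v$. The iterate and score start at zero. When $v$ is active, they are updated in this order:
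$$
\phi_v\leftarrow\phi_v+\langle g_t,z_v\rangle-\eta_v\|g_t\|^2,\qquad z_v\leftarrow\operatorname{proj}_{\mathbb B}(z_v+\eta_vg_t).
$$
Define the *tempered potential* by $\Psi_v=e^{\eta_v\phi_v}$ at level $L$, and otherwise by
$$
\Psi_v=\frac12e^{\eta_v\phi_v}+\frac12\Big(\prod_{a\in\mathcal A}\Psi_{av}\Big)^{k(v)/(k(v)+1)}. \tag{3.1}
$$
Along the active path, set $x_v=z_v$ at level $L$. For any other active $v$, with active child $v'$, set
$$
x_v=p_vz_v+(1-p_v)x_{v'},\qquad p_v=\frac{e^{\eta_v\phi_v}}{2\Psi_v}.
$$
Algorithm $\mathsf A_n$ outputs $0$ and makes no updates while $t<n$. From then on it outputs $x_t=x_\lambda\in\mathbb B$.

**Proposition 3.1.** *For any symbol sequence, any $g_1,\dots,g_T\in\mathbb B$, any tree $\mathbf S$ with levels at most $L$, and any $u\in\mathbb B^{\mathbf S}$, algorithm $\mathsf A_n$ satisfies*
$$
\sum_{t=1}^T\langle g_t,u_{s_t}-x_t\rangle\le8nH(\mathbf S)+\frac1n\sum_{t=1}^Tk(s_t)\|g_t\|^2 .
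$$

### 3.2 Depth-Weighted Mistakes via Periods and Plurality Votes

For each $b=2^j\le D+1$ with $j\ge0$, divide the rounds after $b$ into *blocks* $(i+b,i+2b]$, where $i=0,b,2b,\dots$. In round $t$ of such a block, the *window* is $\omega_{i+1}^{t-1}$. Two experts use this window.

- The *periodic expert* predicts $\omega_{t-p}$, where $p$ is the least period of the window. The length of a word counts as one of its periods.
- The *plurality expert* examines the occurrences of the window that start in $[1,i]$. It predicts the symbol that most often follows them.

Ties and undefined cases are resolved by a fixed rule.

Each of these two experts has prior $\pi_e=1/(2(j+1)(j+2))$, which is also its initial weight. The prediction $\hat\omega_t$ is a symbol of largest total weight among all experts. Weights change only when $\hat\omega_t\ne\omega_t$. In that case, correct experts' weights are multiplied by $3/2$, incorrect experts' weights by $1/4$, and then $\pi_e/8$ is added to each weight.

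**Proposition 3.2.** *For every symbol sequence, every $T$, and every tree $\mathbf S$ of depth at most $D$ with levels at most $\ell$,*
$$
\sum_{t\le T:\ \hat\omega_t\ne\omega_t}k(s_t)\le CT\ln 2H(\mathbf S)+\ell^2+8\ell H(\mathbf S).
$$

No predictability assumption is made here. A sequence that often visits deep nodes of a tree of small harmonic size is forced to repeat itself.

### 3.3 OLO with a Quantizer of Positive Margin

For $n=1,2,4,\dots$, run $\mathsf A_n$ in the Hilbert space $V\oplus\mathbb R$, with the original symbols $\omega_t$ and the gradients
$$
\tilde g_t=\tfrac12\big(g_t,\langle g_t,f_{\hat\omega_t}\rangle\big).
$$
Convert its output $(x,x')$ into $y_t^{(n)}=\frac12(x+x'f_{\hat\omega_t})\in\mathbb B$. Let $\zeta^{(n)}_t$ be the action of a KT bettor with initial wealth $\mathsf W_0/(2n)$ on the coins $\langle g_t,y_t^{(n)}\rangle$. The *tempered CTW algorithm* plays
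$$
w_t=\sum_n\zeta_t^{(n)}y_t^{(n)} .
$$

**Theorem 3.3.** *Let $\alpha>0$. Consider any $T$, any gradient sequence, any tree of depth at most $D$, and any competitor with $\max_s\|u_s\|\le U$. The tempered CTW algorithm satisfies*
$$
\mathsf{Reg}_T(u)\le\mathsf W_0+\frac{CU}{\alpha^2}\Big(\Gamma_T+\sqrt{T\ln(1+UT^2/\mathsf W_0)}\Big),
$$
*where*
$$
\Gamma_T=\min_{\ell\in\mathbb N}\Big\{\ell H_\ell+\frac{T\ln 2H_\ell}{\ell}\Big\}\le C\sqrt{TH\ln 2H}.
$$
*Moreover, $R_T(\mathbf T)\le C\alpha^{-2}\Gamma_T$ for every tree.*

**Remark 3.1 (Computation).** Only the copies with $n\le t$ are running in round $t$, so a round takes $O((D+1)\ln 2t)$ node updates. For a fixed alphabet, the predictor needs $O(D+1)$ further operations, using a trie of word counts and a linear-time period computation. The algorithm does not need to know $T$, $U$, or the tree.

**Remark 3.2 (Comparison with CTW OLO).** By Lemma 2.1(c), the main term is always $O(U\sqrt{|\mathbf T|T})$ for a fixed quantizer. The bound of Ryu et al. involves $\sum_t\|u_{s_t}\|^2$ rather than $U^2T$, so it can be smaller for competitors concentrated on rare states. Adding the actions of the two algorithms gives the better guarantee, at the cost of the other algorithm's initial wealth (Cutkosky, 2019).

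### 3.4 Matching Lower Bounds

Define
$$
\rho_T(\mathbf T)=\min_{\ell\in\mathbb N}\{\ell H_\ell+T/\ell\}.
$$

**Theorem 3.4.** *For every quantizer, every tree, and every $T\ge2$, we have $R_T(\mathbf T)\ge\rho_T(\mathbf T)/80$.*

**Corollary 3.5.** *If $\alpha>0$ and $T\ge2$, then*
$$
\tfrac1{80}\,\rho_T(\mathbf T)\le R_T(\mathbf T)\le C\alpha^{-2}\rho_T(\mathbf T)\ln(2\min\{H,T\}).
$$
*If, in addition, the tree has depth $D$ and $T\ge(D+1)^2H$, then*
$$
\tfrac1{80}\sqrt{TH}\le R_T(\mathbf T)\le C\alpha^{-2}\sqrt{TH\ln 2H}.
$$

**Example 3.1.** Fix $\kappa>0$ and a quantizer of positive margin. Suppose a tree has $\Theta(k^\kappa)$ nodes at each level $k\le T$. Counting leaves gives no sublinear bound. However, $H_\ell=\Theta(\ell^\kappa)$ for $\ell\le T$, so the minimax regret is $\tilde\Theta(T^{(1+\kappa)/(2+\kappa)})$.

Neither side of the second display in Corollary 3.5 can be improved as a function of $H$ alone.

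**Theorem 3.6.** *Let $\alpha>0$ and $T\ge2$.*

*(a) For every $h\ge1$,*
$$
R_T(\{\mathbf T:H(\mathbf T)\le h\})\asymp\min\{T,\sqrt{Th\ln 2h}\}.
$$
*The lower bound is attained by a single complete tree.*

*(b) For every symbol $a$ and every $D\ge1$,*
$$
R_T(\mathbf C_{a,D})\asymp\rho_T(\mathbf C_{a,D})\asymp\sqrt{T\ln(2\min\{D,T\})}.
$$

### 3.5 OLO with a Quantizer of Zero Margin

**Theorem 3.7.** *Let $a$ attain the minimum in (2.1). For all $D\ge1$ and $T\ge2$, with $1/0=\infty$,*
$$
R_T(\mathbf C_{a,D})\ge\tfrac1{20}\sqrt{T\min\{D,T,1/\alpha\}} .
$$
*If $m\le\dim V$, then $\alpha=0$. On $\mathbb R^d$ there is a quantizer with $m=d+1$ and $\alpha\ge1/d$.*

The comb has $(m-1)D+1$ leaves and harmonic size $O(m\ln 2D)$. Hence a quantizer admits a bound $O(\sqrt{TH\ln 2H})$ for all trees and horizons if and only if its margin is positive. In particular, for binary quantizers in dimension at least two, the rate $\sqrt{|\mathbf T|T}$ cannot be improved on these combs when $D\le T$.

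### 3.6 A Lower Bound for CTW OLO

**Theorem 3.8.** *Let $V=\mathbb R$, with $Q(g)=1$ for $g>0$ and $Q(g)=\bar1$ otherwise, and let the padding end in $1$. There is an absolute constant $T_0$ with the following property. For every $T\ge T_0$, every maximum depth, and every initial wealth, CTW OLO has regret at least $T^{2/3}/2700$ on some sequence in $\{-1,0,1\}^T$, against a competitor on $\mathbf C_{\bar1,T}$ with $\max_s|u_s|\le1$.*

Against the same competitors, tempered CTW with $D=T$ and $\mathsf W_0=1$ has regret $O(\sqrt{T\ln T\ln\ln T})$.

## 4 CONCLUDING REMARKS

When side information is generated by the gradients themselves, its cost depends on the shape of the tree and the geometry of the quantizer. With positive margin, the number of nodes at each level determines the minimax regret up to a logarithm.

Two questions remain open. The first is to find a simple invariant that locates each tree between $\sqrt{TH}$ and $\sqrt{TH\ln 2H}$ up to constants. The second is the sharp dependence on the margin, since we have not optimized the factor $\alpha^{-2}$.

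## A RELATED WORK

**Tree competitors.** The setting is that of Ryu et al. (2022). Their lower bound concerns one competitor of uncontrolled norm and is expressed through $\sum_t\|u_{s_t}\|^2$, so it does not determine $R_T(\mathbf T)$. Other guarantees for prunings depend on the number of leaves or on per-node counts and gradient norms (Helmbold and Schapire, 1997; Freund et al., 1997; Ziv and Merhav, 2007; Kuzborskij and Cesa-Bianchi, 2020; Liautaud et al., 2025). On the comb of depth $T$, such bounds are at least linear in the worst case. So is the bound of Han et al. (2013) for history-dependent strategies, which decouples the history from the outcomes. To our knowledge, a characterization by harmonic size has not appeared before.

The complete-tree lower bound in Theorem 3.6(a) adapts the rate for Markov experts of Cesa-Bianchi and Lugosi (1999). Under log loss, combs correspond to renewal processes. Their minimax redundancy is $\Theta(\sqrt T)$ (Csiszár and Shields, 1996), and CTW is within a logarithm of it (Garivier, 2006). Theorem 3.8 shows that this near-optimality does not carry over to OLO.

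**Repetitions in words.** Proposition 3.2 is an online, tree-dependent relative of bounds on the sum of irreducible longest-common-prefix values (Kärkkäinen et al., 2009; Kempa and Kociumaka, 2020). The latter paper combines halving with the sparsity of aperiodic words, and we borrow that idea. Kosoy (2026) uses plurality votes over earlier occurrences to bound unweighted mistakes on compressible sequences. Our aggregation rule is weighted majority with a fixed share (Littlestone and Warmuth, 1994; Herbster and Warmuth, 1998).

**Other ingredients.** Recursion (3.1) modifies that of Willems et al. (1995). Depth-dependent temperatures occur in dilated entropies (Hoda et al., 2010), and the second-order scores follow Cesa-Bianchi et al. (2007). Learning a scale by betting and adding learners are due to Cutkosky and Orabona (2018) and Cutkosky (2019). The vector $f_{\hat\omega_t}$ acts as an imperfect hint (Dekel et al., 2017; Bhaskara et al., 2020). Here the learner produces the hint itself, and its quality follows from the shape of the tree.

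## B DEFERRED TECHNICAL MATERIALS

### B.1 Proof of Lemma 2.1

Every tree is obtained from $\{\lambda\}$ by splitting leaves. A split at level $k$ increases the harmonic size by
$$
\frac m{k+1}-\frac1k\ge\frac{k-1}{k(k+1)} .
$$
This is nonnegative, which proves (a). It is at least $1/(3k)$ for $k\ge2$, and $H(\{\lambda\})=1$. The internal nodes therefore contribute at most $3H$ to the sum in (b), and the leaves contribute $H$.

For (c), let $S=|\mathbf T|$. Since $\sum_sm^{-|s|}=1$, at most $\sqrt S$ leaves have length at most $\frac12\log_mS$. Hence $H\le\sqrt S+S/(1+\frac12\log_mS)$. Multiply by $\ln 2H\le\ln 2S$. ∎

### B.2 Proof of Proposition 3.1

We claim that an update multiplies each active $\Psi_v$ by at most $1+\eta_v\langle g_t,x_v\rangle$.

We have $\eta_v\le1/2$, and $e^{y-y^2}\le1+y$ for $y\ge-1/2$. So $e^{\eta_v\phi_v}$ is multiplied by at most $1+\eta_v\langle g_t,z_v\rangle$. This proves the claim at level $L$.

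At a smaller level, only the active child $v'$ changes. By induction and concavity, the second term of (3.1) is multiplied by at most
$$
(1+\eta_{v'}\langle g_t,x_{v'}\rangle)^{\eta_v/\eta_{v'}}\le1+\eta_v\langle g_t,x_{v'}\rangle .
$$
Averaging the two factors with weights $p_v$ and $1-p_v$ proves the claim.

All potentials start at one. Let $F_v=\eta_v^{-1}\ln\Psi_v$ after round $T$. The claim gives $F_\lambda\le\sum_t\langle g_t,x_t\rangle$. At level $L$ we have $F_v=\phi_v$, and at smaller levels (3.1) gives
$$
F_v\ge\max\Big\{\phi_v,\sum_aF_{av}\Big\}-\frac{\ln2}{\eta_v}.
$$
Unrolling this along $\mathbf S$ and using Lemma 2.1(b), we obtain
$$
F_\lambda\ge\sum_{s\in\mathbf S}\phi_s-(8\ln2)\,nH(\mathbf S).
$$

Projected gradient ascent from zero has regret at most $1/(2\eta_s)+(\eta_s/2)\sum\|g_t\|^2$ on $\mathbb B$ (Zinkevich, 2003). Therefore, with sums over the rounds in which $s$ was updated,
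$$
\phi_s\ge\sum\langle g_t,u_s\rangle-\frac n{k(s)}-\frac{3k(s)}{4n}\sum\|g_t\|^2 .
$$
The idle rounds cost at most $n\le nH(\mathbf S)$. Since $8\ln2+2<8$, the result follows. ∎

### B.3 Proof of Proposition 3.2

Write $H=H(\mathbf S)$. A *mistake* always means a round with $\hat\omega_t\ne\omega_t$.

**Step 1: Following an expert on an interval.** At a mistake, the correct experts hold at most half of the total weight. A total weight $Z\le1$ thus becomes at most $\frac78Z+\frac18\le1$. Each weight is always at least $\pi_e/8$.

Suppose an interval contains $M$ mistakes and $E$ errors of expert $e$. Then $(\pi_e/8)(3/2)^M6^{-E}\le1$, so
$$
M\le3\ln(8/\pi_e)+5E. \tag{B.1}
$$

**Step 2: One block.** Let $J=(i+b,\tau]$ be an initial part of a block, with $b=2^j$ and $\tau\le T$. Suppose $\omega_{i+1}^\tau$ has at least $r\ge1$ occurrences starting in $[1,i]$. We claim that the number of mistakes in $J$ is at most
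$$
C\Big(\ln(j+2)+\ln\Big(1+\frac T{br}\Big)\Big). \tag{B.2}
$$
If the periodic expert never errs in $J$, this follows from (B.1).

Otherwise, let $\tau_0$ be its first error, and write $y_1\cdots y_{q+1}=\omega_{i+1}^{\tau_0}$. Then $q\ge b$ and $y_{q+1}\ne y_{q+1-p}$, where $p$ is the least period of $y_1^q$. If $y_1^{q+1}$ had a period $p'\le b/2$, we would have $p\le p'$ and $p+p'\le q$. This would give
$$
y_{q+1}=y_{q+1-p'}=y_{q+1-p'-p}=y_{q+1-p},
$$
a contradiction. Distinct occurrences of $y_1^{q+1}$ therefore start more than $b/2$ apart, and at most $2T/b$ of them start in $[1,i]$.

As the window grows, its number of occurrences starting in $[1,i]$ never increases. Each error of the plurality expert at least halves this number, and the final number is at least $r$. The plurality expert thus errs at most $\log_2(2T/(br))$ times in $(\tau_0,\tau]$. Applying (B.1) before and after $\tau_0$, and adding one for $\tau_0$ itself, proves (B.2).

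**Step 3: A small set of words.** Let $N_q$ be the number of nodes of $\mathbf S$ of length $q$. For each $b=2^j$ such that $8b$ is at most the depth of $\mathbf S$, choose $q_j\in[4b,8b)$ minimizing $N_q$. Then
$$
1\le N_{q_j}\le2\sum_{4b\le q<8b}\frac{N_q}{q+1}.
$$
Let $\mathcal W$ be the set of nodes having one of the lengths $q_j$. Lemma 2.1(b) gives $|\mathcal W|\le8H$. Every index $j$ used here satisfies $j+1\le|\mathcal W|$.

Call a mistake $t\le T$ *marked* if $t>\ell$ and $|s_t|\ge8$. The unmarked mistakes contribute at most $\ell^2+8T$ to the sum in the proposition.

For marked $t$, define $b_t=2^j$ by $8b_t\le|s_t|<16b_t$, and let $v_t\in\mathcal W$ be the suffix of $s_t$ of length $q_j$. Since $t>\ell$, this occurrence of $v_t$ does not meet the padding. Let $r_t$ be the number of earlier marked rounds with the same word $v_t$.

At most $|\mathcal W|$ marked rounds have $r_t=0$, and they contribute at most $8\ell H$. Let $\mathcal M$ be the set of remaining marked rounds. Since $k(s_t)\le16b_t$, it suffices to show that
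$$
\sum_{t\in\mathcal M}b_t\le CT\ln 2H. \tag{B.3}
$$

**Step 4: Summing over all scales.** For $t\in\mathcal M$, let $I_t=(t-b_t,t]$. The set $I_t\setminus\{t\}$ is covered by at most two initial parts $(i+b_t,\tau]$ of blocks, each with $i>t-3b_t$ and $\tau<t$. Since $|v_t|\ge4b_t$, each corresponding word $\omega_{i+1}^\tau$ lies inside the current occurrence of $v_t$. It therefore has at least $r_t$ occurrences starting in $[1,i]$. By (B.2), the number of mistakes in $I_t$ is at most
$$
C\Big(\ln 2H+\ln\Big(1+\frac T{b_tr_t}\Big)\Big). \tag{B.4}
$$

For each round $x$ covered by the intervals $I_t$, let $t(x)$ be the last $t\in\mathcal M$ with $x\in I_t$, and put $z_x=b_{t(x)}r_{t(x)}$. Every $t\in\mathcal M$ with $x\in I_t$ is a mistake in $[x,t(x)]\subseteq I_{t(x)}$. Counting the pairs $(x,t)$ with $x\in I_t$ and using (B.4), we get
$$
\sum_{t\in\mathcal M}b_t\le CT\ln 2H+C\sum_x\ln(1+T/z_x).
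$$

Fix $z>0$. A word of $\mathcal W$ determines its scale $b$. At most $z/b$ rounds of $\mathcal M$ carry that word and satisfy $br_t\le z$, and each of their intervals contains $b$ rounds. Thus at most $|\mathcal W|z$ rounds have $z_x\le z$. It follows that the $q$th smallest value of $z_x$ is at least $q/|\mathcal W|$. If $\mathcal M$ is nonempty, then
$$
\sum_x\ln(1+T/z_x)\le\sum_{q=1}^T\ln\frac{2|\mathcal W|T}q\le T\ln(2e|\mathcal W|).
$$
This proves (B.3). ∎

### B.4 Proof of Theorem 3.3

**A single copy.** First take $U=1$ and fix $\ell$. Let $s'_t$ be the active leaf of $\mathbf T_\ell$, let $k_t=k(s_t')$, and put
$$
A=\frac1\ell\sum_tk_t\|g_t\|,\qquad K=\sum_{t:\ \hat\omega_t\ne\omega_t}k_t .
$$
For $s\in\mathbf T_\ell$, set $u'_s=u_s$ if $s\in\mathbf T$, and $u'_s=0$ otherwise. In the second case $k(s)=\ell$, so
$$
\sum_t\langle g_t,u'_{s_t'}\rangle\ge\sum_t\langle g_t,u_{s_t}\rangle-A .
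$$

Define the lifted competitor $\tilde u_s=2\big(u'_s,\,2k(s)/(\alpha\ell)\big)$. Its norm is at most $\gamma=5/\alpha$. By (2.2),
$$
\langle g_t,f_{\hat\omega_t}\rangle\ge\alpha\|g_t\|-2\cdot\mathbf 1\{\hat\omega_t\ne\omega_t\}.
$$
The second coordinate therefore earns at least $2A-4K/(\alpha\ell)$, and
$$
\sum_t\langle\tilde g_t,\tilde u_{s_t'}\rangle\ge\sum_t\langle g_t,u_{s_t}\rangle+A-\frac{4K}{\alpha\ell}.
$$

Choose a power of two $n\in[\gamma\ell,2\gamma\ell)$ and apply Proposition 3.1 to $\tilde u/\gamma$. Since $\|\tilde g_t\|^2\le\|g_t\|$,
$$
\sum_t\langle\tilde g_t,\tilde u_{s_t'}\rangle-\gamma\sum_t\langle g_t,y^{(n)}_t\rangle\le16\gamma^2\ell H_\ell+A .
$$
The terms $A$ cancel, leaving
$$
\sum_t\langle g_t,u_{s_t}-\gamma y_t^{(n)}\rangle\le16\gamma^2\ell H_\ell+\frac{4K}{\alpha\ell}. \tag{B.5}
$$
This holds for any predictor. For the predictor of Proposition 3.2, the right side is at most $C\alpha^{-2}(\ell H_\ell+T\ln(2H_\ell)/\ell)$. Playing $\gamma y_t^{(n)}$ for the best $\ell$ proves the bound on $R_T(\mathbf T)$.

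**All copies.** For general $U>0$, apply (B.5) to $u/U$. Use (2.3) with $z=\gamma U$ for copy $n$ and with $z=0$ for all other copies. The initial wealths sum to $\mathsf W_0$. If $n\le T$, the remaining cost is at most
$$
\gamma U\sqrt{T\ln(1+96\gamma^2U^2T^4/\mathsf W_0^2)}\le C\alpha^{-2}U\sqrt{T\ln(1+UT^2/\mathsf W_0)} .
$$
If $n>T$, all coins of that copy vanish and there is no such cost. For $U=0$, use $z=0$ throughout.

**The bound on $\Gamma_T$.** Suppose $H\le h$. If $T\ln 2h\ge h$, choose $\ell=\lceil\sqrt{T\ln(2h)/h}\,\rceil$. Otherwise choose $\ell=1$. In both cases Lemma 2.1(a) gives
$$
\ell H_\ell+T\ln(2H_\ell)/\ell\le C\sqrt{Th\ln 2h}. \tag{B.6}
$$
Taking $h=H$ completes the proof. ∎

### B.5 Technical Lemmas for the Lower Bounds

A *script* is a finitely supported random sequence $(\xi_t,\omega_t)_{t\le T}$ in $\mathbb B\times\mathcal A$ with two properties. Each $\xi_t$ has mean zero given the past, and $\omega_t=Q(\xi_t)$ whenever $\xi_t\ne0$. A round with $\xi_t=0$ is *silent* and may carry any symbol.

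**Lemma B.1.** *For every script,*
$$
R_T(\mathbf T)\ge\sum_{s\in\mathbf T}\mathbb E\Big\|\sum_{t:\,s_t=s}\xi_t\Big\| .
$$

*Proof.* Fix a learner, a number $\delta\in(0,1)$, and vectors $e_a\in\mathcal C_a$. Play $g_t=\xi_t$ in nonsilent rounds and $g_t=\delta e_{\omega_t}/(1+\|w_t\|)$ in silent rounds. This produces the symbols of the script.

The action $w_t$ is determined by the past of the script, so the learner's expected reward is at most $\delta T$. The best competitor earns at least $\sum_s\|\sum_{t:s_t=s}\xi_t\|-\delta T$. Let $\delta\to0$. ∎

Hölder's inequality gives, for a random vector $X$ that is not almost surely zero,
$$
\mathbb E\|X\|\ge(\mathbb E\|X\|^2)^{3/2}\big/(\mathbb E\|X\|^4)^{1/2}. \tag{B.7}
$$

**Lemma B.2.** *If $Y_1,\dots,Y_N\in\mathbb B$ are independent, have mean zero, and satisfy $\mathbb E\|Y_i\|^2\ge1/2$, then $\mathbb E\|\sum_iY_i\|\ge\sqrt N/5$.*

*Proof.* The second moment of the norm of the sum is at least $N/2$. Expanding the fourth moment bounds it by $N+3N(N-1)\le3N^2$. Apply (B.7). ∎

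### B.6 Proofs of Theorem 3.4 and Corollary 3.5

Let $\ell$ be the largest integer with $\ell^2H_\ell\le T$. Then $\rho_T\le2T/\ell$ and $\ell\le T/2$. Put $L=\ell+1$, and note that $R_T(\mathbf T)\ge R_T(\mathbf T_L)$.

Fix a unit vector $e$. A *trial* for a leaf $s\in\mathbf T_L$ spells $s$ in silent rounds and then plays $\pm e$ with a fresh fair sign. It lasts $k(s)$ rounds. Schedule $\lceil L/k(s)\rceil^2$ trials for each leaf.

The full schedule lasts at least $L^2H_L>T$ rounds. Follow it until the next trial does not fit, and stay silent afterwards. At most $\ell$ rounds are left over.

Let $N_s$ be the number of completed trials for $s$. Then $\sum_sk(s)N_s\ge T/2$ and $k(s)\sqrt{N_s}\le2L\le4\ell$. Lemmas B.1 and B.2 give
$$
R_T(\mathbf T)\ge\frac15\sum_s\sqrt{N_s}\ge\frac1{20\ell}\sum_sk(s)N_s\ge\frac T{40\ell}\ge\frac{\rho_T}{80}.
$$
This proves the theorem.

For the corollary, the minimizer in $\rho_T$ satisfies $H_\ell\le\min\{H,T+1\}$. Hence $\Gamma_T\le C\rho_T\ln(2\min\{H,T\})$, which gives the first display.

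Now let $T\ge(D+1)^2H$. For $\ell\le D$ we have $T/\ell\ge\sqrt{TH}$. For $\ell>D$ we have $H_\ell=H$, so $\ell H_\ell+T/\ell\ge2\sqrt{TH}$. Thus $\rho_T\ge\sqrt{TH}$, and the second display follows from Theorems 3.3 and 3.4. ∎

### B.7 Proof of Theorem 3.6

**Part (a).** The trees in the family have bounded depth by Lemma 2.1(b). The choice of $\ell$ in (B.6) depends only on $h$ and $T$, so one copy in (B.5) serves the whole family. Playing zero gives the alternative upper bound $T$.

For the lower bound, let $q\ge0$ be the largest integer with $m^q/(q+1)\le h$ and $m^q\le T$. The complete tree $\mathcal A^q$ belongs to the family. By maximality, either $m^{q+1}>T$ or $m^{q+1}>h(q+2)$. In the second case $q+1>\log_m2h$. Therefore
$$
m^q\ge\min\{T,h\log_m2h\}/m. \tag{B.8}
$$

Use a script with independent rounds and uniformly distributed symbols. The first $q$ rounds are silent. In each later round, $\xi_t=e$ and $\xi_t=-e$ each have probability $1/(2m)$, and the remaining probability goes to silent outcomes. The nonsilent outcomes give any one symbol probability at most $1/m$, so the silent outcomes can complete the uniform distribution.

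Fix a leaf $s$. Let $N$ count the nonsilent rounds with $s_t=s$, and let $G$ be the sum of their signs. Since $q\le T/2$,
$$
\mu:=\mathbb EG^2=\mathbb EN=(T-q)m^{-q-1}\ge\frac{T}{2m^{q+1}}\ge\frac1{2m}.
$$
Given the first $t$ rounds, round $t+r$ is counted with probability at most $m^{-\min\{r,q+1\}}$. Hence
$$
\mathbb EN^2\le\mu+2\mu(1+\mu)\le(6m+2)\mu^2 .
$$
Burkholder's (1988) square function inequality gives $\mathbb EG^4\le81\,\mathbb EN^2$. By (B.7), $\mathbb E|G|\ge c_m\sqrt\mu$ for some $c_m>0$. Summing over the leaves in Lemma B.1 gives a lower bound of order $\sqrt{Tm^q}$. Now apply (B.8).

**Part (b).** Use (B.5) with the constant predictor $\hat\omega_t=a$. If $t'<t$ are consecutive mistakes, then $k_t\le t-t'+1\le2(t-t')$. Thus $K\le\ell+2T$, and $R_T\le C\alpha^{-2}\rho_T$. Theorem 3.4 gives the reverse inequality.

It remains to evaluate $\rho_T$. For the comb, $H_\ell\asymp\ln(2\min\{\ell,D\})$. Let $\Lambda=\ln(2\min\{D,T\})$. Choosing $\ell=\lceil\sqrt{T/\Lambda}\,\rceil$ gives an upper bound of order $\sqrt{T\Lambda}$.

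Conversely, $\ell H_\ell+T/\ell$ is at least $T^{3/4}$ when $\ell\le T^{1/4}$. For larger $\ell$ it is at least $2\sqrt{TH_\ell}$, and $H_\ell$ is at least a constant times $\Lambda$. Both cases give a lower bound of order $\sqrt{T\Lambda}$. ∎

### B.8 Proof of Theorem 3.7

Let $n=\min\{D,\lfloor T/2\rfloor,\lceil1/(4\alpha)\rceil\}$. Since $(n-1)\alpha\le1/4$, there is a finitely supported distribution $\nu$ on $\mathcal C_a$ whose mean $\mu$ satisfies $(n-1)\|\mu\|\le1/2$.

A *draw* succeeds with probability $1/(1+\|\mu\|)$ and then returns a sample from $\nu$. Otherwise it fails and returns $-\mu/\|\mu\|$. A draw is thus a unit vector with mean zero.

A trial lasts $n+1$ rounds. It begins with a silent symbol $a'\ne a$. It then makes independent draws, stopping after $n$ draws or after the first failure. Its remaining rounds are silent.

For $0\le j<n$, the only nonsilent round that the leaf $a'a^j$ can receive in a trial is draw number $j+1$. That draw takes place with probability $(1+\|\mu\|)^{-j}\ge1/2$.

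Run $N=\lfloor T/(n+1)\rfloor\ge T/(4n)$ independent trials, followed by silence. Lemmas B.1 and B.2 give
$$
R_T(\mathbf C_{a,D})\ge n\sqrt N/5\ge\sqrt{nT}/10 .
$$
The stated bound follows because $n\ge\frac14\min\{D,T,1/\alpha\}$.

Next suppose $m\le\dim V$, and restrict $Q$ to an $m$-dimensional subspace. The covering form of the Borsuk–Ulam theorem states that if $m$ closed sets cover the sphere $S^{m-1}$, one of them contains an antipodal pair (Matoušek, 2003, Theorem 2.1.1). Applied to the closures of the cells, it gives $\alpha=0$.

Finally, inscribe a regular simplex in the unit sphere of $\mathbb R^d$. Let $Q(g)$ be the vertex with the largest inner product with $g$, breaking ties in a fixed order. The simplex contains the ball of radius $1/d$, so this inner product is at least $\|g\|/d$. Hence $\alpha\ge1/d$. ∎

### B.9 Proof of Theorem 3.8

Let $L=\lceil8T^{1/3}\rceil$ and $p=1/(8L)$. Let $r_t$ be the number of consecutive symbols $\bar1$ immediately before round $t$, and put $I_t=\mathbf 1\{r_t\ge2L\}$. With independent Bernoulli($p$) variables $b_t$, set
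$$
g_t=(-1)^{r_t}I_tb_t .
$$
A *run* begins at each round with $r_t=0$.

**The competitor's reward.** The competitor that plays $(-1)^r$ on the leaf $1\bar1^r$ earns $Y=\sum_t|g_t|$. At most $2L(1+Y)$ rounds have $I_t=0$. The expected number of such rounds is at most $2L+T/4\le T/2$ for large $T$. Since also $Y\le\sum_tb_t$, for large $T$ we have
$$
\mathbb EY\ge pT/2,\qquad\mathbb EY^2\le2(pT)^2. \tag{B.9}
$$

The learner's wealth satisfies $\mathsf W_T\le\mathsf W_0e^X$, where $X=\sum_t|g_t\beta_t|$. We bound $\mathbb EX=p\sum_t\mathbb E[I_t|\beta_t|]$ by treating shallow and deep nodes separately.

**Shallow nodes bet little.** Suppose $I_t=1$. The active nodes of length less than $L$ are the words $\bar1^j$, and each has received every earlier nonzero gradient. Every run so far has $r_i\ge L$ in at least half of its rounds, so these nodes have $N_v+1\ge t/2$. Their betting fractions are therefore at most $2|\sum_{i<t}g_i|/t$ in absolute value.

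Within one run, the conditional means of the gradients sum to $0$ or $p$. At most $t/(2L)$ runs contribute before time $t$. The martingale part of the sum has variance at most $pt$. Hence
$$
\mathbb E\Big|\sum_{i<t}g_i\Big|\le\sqrt{pt}+\frac{pt}{2L}. \tag{B.10}
$$

**Deep nodes have little weight.** There are no deeper nodes if the maximum depth is less than $L$. Otherwise, when $I_t=1$, the walk of Section 2.2 reaches $\bar1^L$ with probability
$$
\pi_t=2^{-L}\frac{Z_t}{P_\lambda},\qquad Z_t=P_{\bar1^L}\prod_{j<L}P_{1\bar1^j}.
$$
Substituting $e^\theta/(2\cosh\theta)$ for the variable in the Beta integral gives
$$
\psi_v=\int_{\mathbb R}\frac{e^{\theta G_v}}{(\cosh\theta)^{N_v}}\,\frac{d\theta}{\pi\cosh\theta}. \tag{B.11}
$$
By symmetry and $\cosh\theta\le e^{\theta^2/2}$, we have $P_\lambda\ge\frac12\psi_\lambda\ge(2\pi t)^{-1/2}\ge1/(3\sqrt T)$.

The measure $d\theta/(\pi\cosh\theta)$ has total mass one. Expanding the recursion for $P_v$ and using (B.11) therefore expresses $Z_t$ as a fixed probability mixture of products $\prod_{i<t}e^{\theta_ig_i}/\cosh\theta_i$. In each product, $\theta_i$ is determined by the past. Writing $\theta=|\theta_i|$, the conditional mean of a factor is at most
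$$
\frac{1-p+pe^{\theta}}{\cosh\theta}=p+(1-p)\operatorname{sech}\theta+p\tanh\theta\le p+\sqrt{(1-p)^2+p^2}\le1+p^2 .
$$
Thus $\mathbb EZ_t\le e^{p^2T}$, and $\mathbb E[I_t\pi_t]\le3\sqrt T\,2^{-L}e^{p^2T}$.

**Combining the bounds.** All betting fractions lie in $[-1,1]$. Together with (B.10), this gives
$$
\mathbb EX\le4\sqrt{p^3T}+\frac{p^2T}L+3pT^{3/2}2^{-L}e^{p^2T}.
$$
Here $p^3T\le2^{-18}$ and $p^2T/L\le2^{-15}$. So $\mathbb EX\le1/32$ for all $T$ above an absolute constant.

By (B.9) and the Cauchy–Schwarz and Markov inequalities, $\mathbb E[Y\mathbf 1\{X>1\}]\le pT/4$. Some outcome therefore has $X\le1$ and $Y\ge pT/4$. On that outcome the learner earns at most $(e-1)\mathsf W_0$, so for large $T$,
$$
\mathsf{Reg}_T\ge T^{2/3}/300-2\mathsf W_0. \tag{B.12}
$$

To cover large initial wealth, consider also the sequence $(1,-1,0,\dots,0)$. We have $\beta_1=0$, and after the first round all potentials equal one. In the second round the root has weight at least $1/2$ and betting fraction $1/2$, while all other fractions are nonnegative. The regret against the zero competitor is therefore at least $\mathsf W_0/4$.

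Averaging this bound and (B.12) with weights $8/9$ and $1/9$ shows that one of the two sequences forces regret at least $T^{2/3}/2700$. ∎
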